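\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Backward martingale transport maps for singular laws:\\
curvature and the critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study backward martingale transport in a pseudo-Euclidean space of
dimension $d$ and index $m$. Kramkov and S\^{i}rbu obtained an optimal
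map for input laws that vanish on all $c-c$ hypersurfaces with positive
normals. We weaken this hypothesis: the law may charge surfaces of any
dimension that have $m+1$ principal curvatures of one sign in each
positive normal direction. Uniqueness follows if, moreover, the law has
a density along these surfaces and $m$ curvatures are nonzero in each
isotropic normal direction. Neither number can be lowered. We then show
that the critical dimension of the problem is $m$, whatever the value
of $d$. A generic $C^2$ image of any law of packing dimension above $m$
has a unique optimal map, while in dimension $m$ nonexistence persists
under all small $C^2$ perturbations. In the Rochet--Vila model with $m$
assets, generic existence of equilibrium holds if and only if there are
at least $m+1$ risk factors.
\end{abstract}

\begin{description}
\item[Keywords:] martingale optimal transport, pseudo-Euclidean space,
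second fundamental form, metric entropy, insider trading.
\item[AMS Subject Classification (2020):] 60G42, 49Q22, 91B24.
\end{description}

\section{Introduction}

Fix an invertible symmetric $d\times d$ matrix $S$ and write
$S(x,y):=\ip{x}{Sy}$. The number $m$ of positive eigenvalues of $S$ is
its \emph{index}. The definite cases being trivial, we assume that
$1\le m<d$. A vector $w\ne0$ is \emph{positive} if $S(w,w)>0$ and
\emph{isotropic} if $S(w,w)=0$.

For a square integrable random variable $Y$ in $\R^d$ with law $\nu$,
the \emph{map} problem is to
\begin{equation}\label{eq:map}
\text{maximize }\ \tfrac12\E S(X,Y)\ \text{ over $Y$-measurable $X$
such that }\E(Y|X)=X.
\end{equation}
In the \emph{plan} problem, $X$ may use additional randomness:
\begin{equation}\label{eq:plan}
\text{maximize }\ \tfrac12\E S(X,Y)\ \text{ over the laws of $(X,Y)$
such that }Y\sim\nu,\ \E(Y|X)=X.
\end{equation}
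We call $\nu$ \emph{Monge} if some optimal plan comes from a map, and
\emph{uniquely Monge} if, besides, there is no other optimal plan. In
the first case \eqref{eq:map} has a solution, and in the second it has
exactly one.

Kramkov and S\^{i}rbu \cite{KSmaps}, extending the planar results of
Kramkov and Xu \cite{KX}, proved that a law not carried by a hyperplane
is Monge if it vanishes on the $c-c$ hypersurfaces (graphs of
differences of convex functions) with positive normals. A similar
condition on isotropic normals gives uniqueness. These hypotheses
exclude the uniform law on a sphere. They also exclude a smooth factor
model $Y=F(\xi)$, where $\xi$ has a positive density in $\R^k$ and
$k<d$, as soon as the immersion $F$ has a positive normal at one point.
No small $C^2$ perturbation of $F$ removes that obstruction.

We show that only a small class of surfaces has to be avoided, and that
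its size is governed by the index.
\begin{itemize}
\item[(a)] Theorem~\ref{th:curv} contains the existence and uniqueness
criteria of \cite{KSmaps}. It also lets $\nu$ charge surfaces with
$m+1$ principal curvatures of one sign, as well as the boundary of the
convex hull of its support.
\item[(b)] Theorem~\ref{th:gen} states that if $\xi$ avoids the sets of
packing dimension at most $m$, then the law of $F(\xi)$ is uniquely
Monge for a generic $F$ of class $C^2$. It gives thresholds independent
of $d$ for smoother $F$ as well.
\item[(c)] Theorem~\ref{th:sharp} provides, for each $k\le m$, a
$C^2$-open set of $k$-factor models without an optimal map. With
Example~\ref{ex:cone}, it shows that the thresholds in (a) and the
$C^2$ threshold in (b) are exact.
\end{itemize}
The main gain is for $m\le d-2$. This range includes every multi-asset
version of the insider model of Rochet and Vila \cite{RV}, which is
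treated in Section~\ref{sec:eq}.

Our starting point is the duality of \cite{KSdual}: an optimal plan
projects $Y$ on a Lipschitz surface $G$ of dimension $m$. Mass can split
only on the bisector of two pieces of $G$. Such a bisector depends on
functions of $m$ variables, whereas a general hypersurface depends on a
function of $d-1$ variables. No smoothness of $G$ is available. In the
proof of (b), its place is taken by the quadratic bound
\eqref{eq:quad}, which comes from the martingale constraint.

Several ideas are borrowed. The curvature of a smooth Euclidean bisector
was expressed through the curvatures of the two sets in \cite{SSG}.
Comparing classes of functions by their entropy goes back to Vitushkin
and Kolmogorov, see \cite{KT}, and bounding entropy by polyhedral
approximation to Dudley \cite{Dudley}. The example behind (c) is a
martingale relative of the two-valued plans of Gangbo and McCann
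\cite{GM}.

In unconstrained transport, the $c-c$ condition is necessary if a map is
to exist for all targets \cite{Gigli}; the directions in which mass can
split are described in \cite{Aussedat}. Transport to a given target of
lower dimension is studied in \cite{Castillon,MP}. The papers
\cite{NWZ,Ercan} approximate martingale couplings of two given marginals
by backward maps. Problem \eqref{eq:plan} is also a problem of Bayesian
persuasion, and Dworczak and Kolotilin \cite{DK} give conditions for a
deterministic solution, for general objectives, when $\nu$ has a density
in $\R^d$. Theorem~3 of the preprint \cite{MS} asserts the existence of
a deterministic solution when $Y$ is a continuous function of a factor
with a density. By Theorem~\ref{th:sharp}, such a statement needs
further hypotheses when $k<d$.

\subsection*{Notations}

The coordinate vectors are $e_i$, the closed ball of radius $n$ about
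the origin is $\Ball_n$, and
\[
\ell_x(y):=S(x,y)-\tfrac12S(x,x).
\]
We write $\pi:\R^d\to\R^m$ for the orthogonal projection on the positive
eigenspace of $S$ and $C_\nu$ for the closed convex hull of $\supp\nu$.
A subset of $\R^k$ is \emph{thin} if it is covered by countably many
Lipschitz images of $\R^{k-1}$ (by countably many points if $k=1$). Thin
sets have Lebesgue measure zero. Constants $c$ may change from line to
line.

\section{Optimal plans and projections}

A set $G\subset\R^d$ is \emph{monotone} if $S(x-z,x-z)\ge0$ for all
$x,z\in G$, and \emph{isotropic} if equality always holds. For a maximal
monotone $G$, put
\begin{gather*}
\psi_G(y):=\sup_{x\in G}\ell_x(y),\qquad
P_G(y):=\{x\in G:\ \ell_x(y)=\psi_G(y)\},\\
Q_G(x):=\{y:\ x\in P_G(y)\cap P_G(x-\eta(y-x))\text{ for some }\eta>0\}.
\end{gather*}
Thus $P_G(y)$ is the set of minimizers of $S(x-y,x-y)$ over $x\in G$.
The graph of $P_G$ is closed. We use the following known facts.

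\begin{Theorem}[{\cite[Theorems 2.5 and A.2]{KSdual},
\cite[Section 2]{KSmaps}}]\label{th:known}
Problem \eqref{eq:plan} has a solution. There is a maximal monotone set
$G$, called optimal, such that the value of \eqref{eq:plan} equals
$\E\psi_G(Y)$ and every optimal plan satisfies $X\in G$ and
$Y\in Q_G(X)$ almost surely. Moreover, $\psi_G(y)\ge\frac12S(y,y)$ for
all $y$. If $\nu$ is atomless, then \eqref{eq:map} and \eqref{eq:plan}
have the same value.
\end{Theorem}

The next statement localizes two criteria from \cite[Sections 4 and
5]{KSmaps}, and its proof follows theirs.

\begin{Theorem}\label{th:crit}
Let $G$ be an optimal set.
\begin{itemize}
\item[\rm(a)] If $P_G(y)\cap C_\nu$ is isotropic for $\nu$-almost every
$y$, then $\nu$ is Monge.
\item[\rm(b)] If $\nu$-almost every $y$ belongs to $Q_G(x)$ for at most
one $x\in G\cap C_\nu$, then $\nu$ is uniquely Monge.
\end{itemize}
\end{Theorem}

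We first record three elementary facts.

\begin{Lemma}\label{lem:elem}
\begin{itemize}
\item[\rm(a)] If $\|S\|,\|S^{-1}\|\le n$, then any two points of a
monotone set satisfy
\begin{equation}\label{eq:lip}
|x-z|^2\le(1+n^2)|\pi(x-z)|^2.
\end{equation}
\item[\rm(b)] Let $G$ be maximal monotone and $x_1,x_2\in P_G(y)$. Then
$S(x_1-x_2,x_1+x_2-2y)=0$. If $x_1-x_2$ is isotropic, then
$[x_1,x_2]\subset P_G(y)$.
\item[\rm(c)] Let $G$ be maximal monotone and $y\in Q_G(x)$. Then, for
some constant $c$,
\begin{equation}\label{eq:quad}
0\le\ell_x(y)-\ell_z(y)\le c\,S(x-z,x-z),\qquad z\in G.
\end{equation}
In particular, $x\in P_G(x)\subset P_G(y)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) For $v=x-z$, we have $0\le S(v,v)\le n|\pi v|^2-(|v|^2-|\pi v|^2)/n$.

(b) The identity restates $\ell_{x_1}(y)=\ell_{x_2}(y)$. If $x_1-x_2$ is
isotropic, then $x\mapsto S(x-z,x-z)$ is affine on $[x_1,x_2]$ for every
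$z$. Taking $z\in G$ and using maximality, we get $[x_1,x_2]\subset G$.
Then take $z=y$.

(c) For all $y'$,
\[
\ell_x(y')-\ell_z(y')=S(x-z,y'-x)+\tfrac12S(x-z,x-z).
\]
This is nonnegative at $y'=y$ and at $y'=x-\eta(y-x)$, which gives
\eqref{eq:quad} with $c=(1+1/\eta)/2$. Finally,
$P_G(x)=\{z\in G:S(x-z,x-z)=0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Let the law of $(Z,Y)$ be an optimal plan, on an extended probability
space. As $Z=\E(Y|Z)$, we have $Z\in C_\nu$.

(a) Put $P(y):=P_G(y)\cap C_\nu$. Lemma~\ref{lem:elem}(c) gives
$Z\in P(Z)\subset P(Y)$. Since $P(Y)$ is isotropic, $P(Y)=P(Z)$, and
this closed set is convex by Lemma~\ref{lem:elem}(b). The map
$\Theta(y):=(\dist(q,P(y)))_{q\in\mathbb{Q}^d}$ has lower semicontinuous
coordinates and determines $P(y)$. As $\Theta(Y)=\Theta(Z)$,
\[
X:=\E(Y|\Theta(Y))=\E(Z|\Theta(Y)).
\]
By the first expression, $X$ is admissible in \eqref{eq:map}. By the
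second, $X$ is the mean of a conditional law carried by the closed
convex set $P(Y)$. Hence $X\in P_G(Y)$ and
$\frac12\E S(X,Y)=\E\ell_X(Y)=\E\psi_G(Y)$.

(b) Realize any optimal plan as the law of $(Z',Y)$, with $Z$ and $Z'$
conditionally independent given $Y$. The hypothesis forces $Z=Z'$. So
the two plans agree and $Z$ is $Y$-measurable.
\end{proof}

\section{Existence and uniqueness for curved laws}

We begin with the hypotheses of \cite{KSmaps}. Let $W$ be a compact
subset of $\{w:w_j=1\}$ for some $j$. A \emph{$c-c$ surface with normals
in $W$} is a set $\{y:h(Sy)=0\}$, where $h(x)=x_j+g_1(x)-g_2(x)$. Here
$g_1$ and $g_2$ are convex functions of linear growth that do not depend
on $x_j$, and $\nabla h\in W$ wherever both are differentiable. For a
finite measure $\nu_0$, consider the conditions:
\begin{itemize}
\item[(A1)] $\nu_0$ vanishes on every $c-c$ surface with normals in a
set $W$ of positive vectors.
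\item[(A2)] If $m=1$, then $\nu_0$ vanishes on the hyperplanes
$\{y:S(w,y)=b\}$ with isotropic $w$. If $m>1$, then $\nu_0$ vanishes on
every Borel set that, for each $\delta>0$, is covered by countably many
$c-c$ surfaces with normals in sets
$W\subset\{w:0\le S(w,w)\le\delta\}$.
\end{itemize}
It is proved in \cite{KSmaps} that, when $C_\nu$ has interior points,
$\nu$ is Monge if it satisfies (A1) and uniquely Monge if it satisfies
both conditions.

Let $O\subset\R^k$ be open and $F\in C^2(O,\R^d)$. A vector $w\ne0$ is
\emph{normal} to $F$ at $u$ if $S(w,\partial_iF(u))=0$ for all $i$. The
second fundamental form in this direction is the $k\times k$ matrix
\[
\II_w(u):=\bigl(S(w,\partial_i\partial_jF(u))\bigr)_{i,j}.
\]
We call $w$ a \emph{chord at $y$} if $w=x_1-x_2$ for some
$x_1,x_2\in C_\nu$ with $S(w,x_1+x_2-2y)=0$. If such a $w$ is positive,
then
\begin{equation}\label{eq:cut}
S(w,x_1-y)=\tfrac12S(w,w)>0>S(w,x_2-y),
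\end{equation}
so the hyperplane through $y$ with normal $w$ does not support $C_\nu$.

\begin{Theorem}\label{th:curv}
Let $\nu$ be a law with finite second moments of the form
\[
\nu=\nu_0+\sum_{n\ge1}\lambda_n\circ F_n^{-1}.
\]
Here $\nu_0$ is a finite measure, $F_n\in C^2(O_n,\R^d)$ for an open set
$O_n\subset\R^{k_n}$, and $\lambda_n$ is a finite measure on $O_n$ that
vanishes on thin sets. Assume that $\nu_0$ satisfies {\rm(A1)} and that,
for every $n$,
\begin{itemize}
\item[\rm(B1)] for $\lambda_n$-almost every $u$ and every positive chord
$w$ at $F_n(u)$ that is normal to $F_n$ at $u$, the matrix $\II_w(u)$
has at least $m+1$ positive or at least $m+1$ negative eigenvalues.
\end{itemize}
Then $\nu$ is Monge. It is uniquely Monge if, in addition, $\nu_0$
satisfies {\rm(A2)} and, for every $n$,
\begin{itemize}
\item[\rm(B2)] $\lambda_n$ has a density, and $\rank\II_w(u)\ge m$ for
$\lambda_n$-almost every $u$ and every isotropic chord $w$ at $F_n(u)$
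that is normal to $F_n$ at $u$.
\end{itemize}
\end{Theorem}

For $\nu=\nu_0$, these are the criteria of \cite{KSmaps}, without the
assumption on the interior of $C_\nu$.

\begin{Example}
Let $\nu$ be absolutely continuous with respect to the sum of Lebesgue
measure and the area measures of countably many $C^2$ hypersurfaces
$M_n$. For a hypersurface, $\II_w$ is a nonzero multiple of the
Euclidean second fundamental form.
\begin{itemize}
\item[(i)] If $d\ge m+2$ and the $M_n$ are ellipsoids, then $\nu$ is
uniquely Monge.
\item[(ii)] If $d\ge2m+2$, the same holds for arbitrary $M_n$ whose
Gauss curvature is nonzero almost everywhere.
\item[(iii)] For any $m$, if $\nu$ is carried by a convex body whose
boundary contains the $M_n$, then $\nu$ is Monge. Indeed, (B1) is void
by \eqref{eq:cut}.
\end{itemize}
In each case, $\nu$ itself violates (A1) whenever it charges the part of
some $M_n$ where the normal is positive.
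\end{Example}

Three lemmas precede the proof of the theorem. For a maximal monotone
$G$, let $\Sigma$ be the set where $P_G(y)$ has more than one point, and
let $\Sigma_1\subset\Sigma$ be the set where $P_G(y)$ is not isotropic.
Both are $\sigma$-compact. The first lemma is essentially due to
\cite{KSsing}; we check that it requires no interior points.

\begin{Lemma}\label{lem:cc}
{\rm(A1)} implies $\nu_0(\Sigma_1)=0$, and {\rm(A2)} implies
$\nu_0(\Sigma\setminus\Sigma_1)=0$.
\end{Lemma}

\begin{proof}
Theorem~2.2 of \cite{KSsing} states the following. Let $f$ be a closed
convex function and $K_1,K_2$ be compact sets with $z_j>0$ on $K_2-K_1$.
Then the points $y$ for which $\partial f(Sy)$ meets both $K_1$ and
$K_2$ lie on a $c-c$ surface with normals in
$W=\{z/z_j:z\in K_2-K_1\}$.

We take $f=\psi_G\circ S^{-1}$, so that $P_G(y)\subset\partial f(Sy)$.
Let $x_1,x_2\in P_G(y)$ be distinct, and order them so that $w=x_2-x_1$
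has a coordinate $w_j>0$. Let $K_i$ be the intersection of $G$ with a
small closed rational ball containing $x_i$. On $W$ the form $S$ is
nonnegative and as close as we wish to $S(w,w)/w_j^2$. As there are
countably many rational balls, this proves the first claim and, for
$m>1$, the second.

Let $m=1$. By \eqref{eq:lip}, $\pi$ embeds $G$ in $\R$. Segments of $G$
on different lines are thus mapped to nonoverlapping intervals, and only
countably many lines contain a nondegenerate segment of $G$. If
$y\in\Sigma\setminus\Sigma_1$, then Lemma~\ref{lem:elem}(b) gives
$S(w,y)=S(w,x)$ for one of these lines $x+\R w$, with $w$ isotropic.
\end{proof}

The next lemma says that a $p$-parameter family can have an envelope
curved in more than $p$ directions only on a thin set.

\begin{Lemma}\label{lem:thin}
Let $O\subset\R^k$ be open, $F:O\to\R^d$ be Lipschitz, and
$K\subset\R^d$. Suppose that $|x-z|\le c|T(x-z)|$ on $K$ for a linear
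map $T:\R^d\to\R^p$, $p\ge0$. Let $f:O\to\R$ satisfy
$f\ge\ell_x\circ F$ for all $x\in K$. Let $E$ be the set of $u\in O$ for
which there are $x\in K$ and a symmetric matrix $A$ with at least $p+1$
positive eigenvalues such that
\[
f(u)=\ell_x(F(u)),\qquad
f(u+h)-\ell_x(F(u+h))\ge\tfrac12\ip{Ah}{h}+o(|h|^2).
\]
Then $E$ is thin.
\end{Lemma}

\begin{proof}
For $u\in E$, choose such a point $x(u)$ and a $(p+1)$-dimensional
subspace $L$, spanned by rational vectors, on which $A$ is positive
definite. For some integer $j$,
\[
f(u+h)-\ell_{x(u)}(F(u+h))\ge|h|^2/j
\quad\text{if } |h|\le1/j\text{ and }\dist(h,L)\le|h|/j.
\]
Split $E$ into countably many pieces on which $L$ and $j$ are constant
and whose diameter is at most $1/j$. If $u$ and $v$ belong to one piece,
then either $|v-u|\le j\dist(v-u,L)$ or
\begin{align*}
|v-u|^2/j
&\le\bigl[f(v)-\ell_{x(u)}(F(v))\bigr]
+\bigl[f(u)-\ell_{x(v)}(F(u))\bigr]\\
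&=S\bigl(x(v)-x(u),F(v)-F(u)\bigr)
\le c\,|Tx(v)-Tx(u)|\,|v-u|.
\end{align*}
On each piece, the map
$u\mapsto(Tx(u),\,u\bmod L)\in\R^p\times\R^{k-p-1}$ therefore has a
Lipschitz inverse, which extends to $\R^{k-1}$.
\end{proof}

\begin{Lemma}\label{lem:curv}
Let $G$ be maximal monotone, $O\subset\R^k$ be open, and
$F\in C^2(O,\R^d)$.
\begin{itemize}
\item[\rm(a)] For $u$ outside a thin set, every difference $w$ of
distinct points of $P_G(F(u))$ is normal to $F$ at $u$, and $\II_w(u)$
has at most $m$ positive and at most $m$ negative eigenvalues.
\item[\rm(b)] For Lebesgue-almost every $u$, every such $w$ that is
isotropic has $\rank\II_w(u)\le m-1$.
\end{itemize}
\end{Lemma}

\begin{proof}
By a countable covering, we may assume that $O$ is a ball on which $F$
has bounded first and second derivatives, and consider only projections
lying in a nonempty set $K=G\cap\Ball_n$. The function
$f:=\max_{x\in K}\ell_x\circ F$ is semiconvex. It is therefore
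differentiable outside a thin set \cite{Zajicek} and, by Alexandrov's
theorem, has a second-order Taylor expansion almost everywhere.

Let $x_1,x_2\in K\cap P_G(F(u))$ and $w=x_1-x_2\ne0$. Both functions
$\ell_{x_i}\circ F$ touch $f$ from below at $u$.

(a) If $f$ is differentiable at $u$, their gradients at $u$ agree, so
$w$ is normal. Then
\[
f(u+h)-\ell_{x_2}(F(u+h))\ge S(w,F(u+h)-F(u))
=\tfrac12\ip{\II_w(u)h}{h}+o(|h|^2).
\]
Lemma~\ref{lem:thin} with $T=\pi$ bounds the number of positive
eigenvalues. Exchanging $x_1$ and $x_2$ bounds the number of negative
ones.

(b) Let $f$ have a second-order expansion at $u$ and let $w$ be
isotropic. Every $x\in[x_1,x_2]$ belongs to $K\cap P_G(F(u))$, and so
\[
f(u+h)-\ell_x(F(u+h))=\tfrac12\ip{A_xh}{h}+o(|h|^2).
\]
The matrices $A_x$ are positive semidefinite, depend affinely on $x$,
and satisfy $A_{x_2}-A_{x_1}=\II_w(u)$.

As $\pi w\ne0$, some interior point $x$ of the segment lies in one of
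the countably many slices $\{z\in K:(\pi z)_i=q\}$, $q\in\mathbb{Q}$.
Lemma~\ref{lem:thin} applies to each slice with $p=m-1$. Hence
$\rank A_x\le m-1$, unless $u$ is in a fixed thin set. Since $A_x$ is a
strict convex combination of the semidefinite matrices $A_{x_1}$ and
$A_{x_2}$, both vanish on the kernel of $A_x$. So does $\II_w(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:curv}]
Let $G$ be optimal. By Lemma~\ref{lem:elem}(b), distinct points of
$P_G(y)\cap C_\nu$ differ by a chord at $y$, which is positive or
isotropic. Positive differences are excluded $\nu_0$-almost everywhere
by (A1) and Lemma~\ref{lem:cc}, and $\lambda_n\circ F_n^{-1}$-almost
everywhere by (B1) and Lemma~\ref{lem:curv}(a). Thus
Theorem~\ref{th:crit}(a) applies. In the same way, (A2), (B2), and
Lemma~\ref{lem:curv}(b) exclude isotropic differences, and then
Theorem~\ref{th:crit}(b) applies.
\end{proof}

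\section{Optimal maps for generic factor models}

Condition (B1) gives nothing for a flat surface or a balanced saddle
that has a positive normal inside $C_\nu$. We now show that such
surfaces, and fractal laws too, become harmless after a generic
perturbation, provided that their dimension exceeds $m$.

For $r\in\{2,3,\dots,\infty\}$, let $C^r_b$ be the space of maps
$\R^k\to\R^d$ with bounded continuous derivatives of orders $0$ to $r$.
It is a Banach space, or a Fr\'echet space if $r=\infty$. Recall that a
countable union of sets of upper box dimension at most $s$ has
\emph{packing dimension} at most $s$, and that packing dimension
dominates Hausdorff dimension.

\begin{Theorem}\label{th:gen}
Let $\lambda$ be a probability measure on $\R^k$ and
$F_0\in C^r(\R^k,\R^d)$. Assume one of the conditions:
\begin{itemize}
\item[\rm(C1)] $r<\infty$ and $\lambda$ vanishes on Borel sets of
packing dimension at most $rm/2$;
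\item[\rm(C2)] $\lambda$ has a density and $k\ge2m$.
\end{itemize}
Then there is a dense $G_\delta$-set of $\Phi\in C^r_b$ for which
$F=F_0+\Phi$ has the following property. For every $S$ of index $m$, a
law $\nu=\nu_0+\nu_1$ with finite second moments is uniquely Monge
whenever the measure $\nu_0$ satisfies {\rm(A1)} and {\rm(A2)} and the
measure $\nu_1$ is absolutely continuous with respect to
$\lambda\circ F^{-1}$.
\end{Theorem}

Suppose that $\lambda$ has a density. If $r=2$, or if $m=1$ and $r$ is
arbitrary, the theorem covers all $k>m$, which is optimal by
Theorem~\ref{th:sharp}. For $r\ge3$, we do not know what happens when
$m<k<2m$ and $k\le rm/2$.

For the proof, we arrange the sets where mass can split into compact
families. Let $\mathcal{K}_n$ consist of the triples
$\kappa=(S,K_1,K_2)$ such that
\begin{itemize}
\item $S$ has index $m$ and $\|S\|,\|S^{-1}\|\le n$;
\item $K_1$ and $K_2$ are nonempty compact subsets of $\Ball_n$, each
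monotone for $S$;
\item for some coordinate vector $e$, we have $S(x_1-x_2,e)\ge1/n$ for
all $x_i\in K_i$.
\end{itemize}
With the Hausdorff metric on sets, $\mathcal{K}_n$ is compact. Let
$E_n(\kappa)$ be the set of $y\in\Ball_n$ for which there are
$x_i\in K_i$ with
\begin{equation}\label{eq:bis}
\ell_{x_1}(y)=\ell_{x_2}(y),\qquad
0\le\ell_{x_i}(y)-\ell_z(y)\le n|x_i-z|^2,\quad z\in K_i,\ i=1,2.
\end{equation}
The set of pairs $(\kappa,y)$ with $y\in E_n(\kappa)$ is closed. We call
a map $F$ \emph{good} if $\lambda(F^{-1}E_n(\kappa))=0$ for all $n$ and
all $\kappa\in\mathcal{K}_n$.

\begin{Lemma}\label{lem:entropy}
For every $n$, there is a constant $c$ with the following property. For
all small $\delta>0$, one can find a family $\mathcal{N}_\delta$ of at
most $\exp(c\,\delta^{-m/2}\log(1/\delta))$ closed sets in $\R^d$ such
that
\begin{itemize}
\item[\rm(a)] each $E_n(\kappa)$ is contained in a member of
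$\mathcal{N}_\delta$;
\item[\rm(b)] for each member, there is a coordinate direction in which
all its one-dimensional sections have length at most $c\delta$.
\end{itemize}
\end{Lemma}

\begin{proof}
By \eqref{eq:lip}, $K_i$ contains a $\sqrt\delta$-net $Z_i$ of at most
$c\delta^{-m/2}$ points. For $y$ and $x_i$ as in \eqref{eq:bis},
\[
0\le\ell_{x_i}(y)-\max_{z\in Z_i}\ell_z(y)\le n\delta.
\]
Round the $d+1$ coefficients of each affine function $\ell_z$,
$z\in Z_i$, to multiples of $\delta$, and let $p_i$ be the maximum of
the rounded functions. Then $E_n(\kappa)$ is contained in
$\{|p_1-p_2|\le c\delta\}$, with $c=c(n,d)$. These sets form
$\mathcal{N}_\delta$. In the direction $e$, the function $p_1-p_2$
increases at rate at least $1/n-2\delta$, which gives (b). The count
follows because each coefficient takes at most $c/\delta$ values.
\end{proof}

Let $\varphi\in C^\infty(\R^k)$ equal $1$ on $[0,1]^k$ and have support
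in $(-1,2)^k$. For $r<\infty$, define the random map
\[
\Psi(u):=\sum_{j\ge1}j^{-2}2^{-rj}\sum_{q\in\mathbb{Z}^k}
\zeta_{j,q}\,\varphi(2^ju-q),
\]
where the $\zeta_{j,q}$ are independent and uniform on $[-1,1]^d$. The
$j$th term has norm at most $cj^{-2}$ in $C^r_b$, so $\Psi$ is bounded
in $C^r_b$ by a constant.

\begin{Lemma}\label{lem:random}
Assume {\rm(C1)}. For every Borel map $H:\R^k\to\R^d$ and every
$\alpha>0$, the map $F=H+\alpha\Psi$ is almost surely good.
\end{Lemma}

\begin{proof}
Fix $n$ and a rational $s>rm/2$. Choose $\beta>0$ such that
\begin{equation}\label{eq:beta}
(r+2\beta)m/2<s-\beta,
\end{equation}
and put $\delta_j:=2^{-(r+2\beta)j}$. Call the cube
$I_{j,q}:=2^{-j}(q+[0,1)^k)$ \emph{light} if
$\lambda(I_{j,q})\le2^{-sj}$. Let $A_j(s)$ be the union of the light
cubes of level $j$.

Fix a large $j$ and $N\in\mathcal{N}_{\delta_j}$, and condition on the
variables $\zeta$ of all other levels. For a light cube, set
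\[
W_q:=\lambda(I_{j,q}\cap F^{-1}N)\le2^{-sj}.
\]
If $u\in I_{j,q}$ and all variables but $\zeta_{j,q}$ are frozen, then
$F(u)$ is uniform on a cube of side $2\alpha j^{-2}2^{-rj}$.
Lemma~\ref{lem:entropy}(b) and Fubini's theorem give
\[
\sum_q\E W_q\le c\,j^22^{-2\beta j}.
\]
The variable $W_q$ depends only on the $\zeta_{j,q'}$ with
$|q'-q|_\infty\le1$. Hence the $W_q$ are independent within each of the
$3^k$ residue classes of $q$ modulo $3$. Since $e^x\le1+2x$ on $[0,1]$,
the exponential Markov inequality yields, for the sum over one class and
large $j$,
\[
\mathbb{P}\Bigl(\sum W_q\ge2^{-\beta j}\Bigr)
\le\exp\Bigl(2^{sj}\bigl(2cj^22^{-2\beta j}-2^{-\beta j}\bigr)\Bigr)
\le\exp\bigl(-\tfrac12\,2^{(s-\beta)j}\bigr).
\]

The family $\mathcal{N}_{\delta_j}$ has at most
$\exp(cj\,2^{(r+2\beta)mj/2})$ members. By \eqref{eq:beta} and the
Borel--Cantelli lemma, almost surely, for all large $j$,
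\[
\sup_{\kappa\in\mathcal{K}_n}
\lambda\bigl(A_j(s)\cap F^{-1}E_n(\kappa)\bigr)\le3^k2^{-\beta j}.
\]
These bounds are summable. Thus, almost surely, every
$F^{-1}E_n(\kappa)$ meets $\limsup_jA_j(s)$ in a $\lambda$-null set.

The complement of $A_j(s)$ consists of at most $2^{sj}$ cubes of side
$2^{-j}$. So the complement of $\limsup_jA_j(s)$ has packing dimension
at most $s$. The intersection of these complements over rational
$s>rm/2$ is $\lambda$-null by (C1), and the lemma follows.
\end{proof}

Under (C2), we use polynomials in place of a random series. The facts on
dimension and cell decomposition of semialgebraic sets needed below can
be found in \cite[Chapters 4 and 7]{vdD}.

\begin{Lemma}\label{lem:poly}
Assume {\rm(C2)}. For all large $D$, good maps are dense in the space
$\mathcal{P}$ of polynomial maps $\R^k\to\R^d$ of degree at most $D$.
\end{Lemma}

\begin{proof}
Put $N:=2d+3$. Take $D$ so large that the $2$-jets of a polynomial of
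degree at most $D$ can be prescribed at any $N^2$ distinct points.
Consider two properties of $F\in\mathcal{P}$.
\begin{itemize}
\item[(i)] For some $w\ne0$, the function $\ip{w}{F}$ has $d+1$ distinct
degenerate critical points.
\item[(ii)] There are affine functions $\alpha_i,\beta_j$ on $\R^d$ and
distinct points $u_{ij}$, $1\le i,j\le N$, such that each
$\alpha_i-\beta_j$ is nonconstant and $(\alpha_i-\beta_j)\circ F$
vanishes at $u_{ij}$ together with its gradient.
\end{itemize}
Once the points and the linear or affine functions are fixed, each point
imposes an independent condition of codimension $k+1$ on $F$. The maps
with property (i) thus form a semialgebraic set of codimension at least
\[
(k+1)(d+1)-k(d+1)-d=1,
\]
and those with property (ii) a set of codimension at least
\[
(k+1)N^2-kN^2-2N(d+1)=N.
\]
It suffices to show that a map $F$ with neither property is good.

A nondegenerate critical point is isolated. As (i) fails, the critical
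set of $\ip{w}{F}$, $w\ne0$, is countable; being semialgebraic, it is
finite. By $C^1$ cell decomposition, the set
\[
\Lambda:=\{(w,u):\ w\ne0,\ \nabla\ip{w}{F}(u)=0\}
\]
is a finite union of graphs of $C^1$ maps $w\mapsto u$ defined on
submanifolds. It is then a countable union of Lipschitz graphs.

Suppose that $A:=F^{-1}E_n(\kappa)$ has positive Lebesgue measure. For
$u\in A$, let $(x_1(u),x_2(u))$ be the lexicographically least pair
satisfying \eqref{eq:bis} with $y=F(u)$; this is a Borel choice. The
locally Lipschitz functions $f_i:=\max_{x\in K_i}\ell_x\circ F$ agree on
$A$, so their gradients exist and agree almost everywhere on $A$. At
such a point $u$, the function $(\ell_{x_1(u)}-\ell_{x_2(u)})\circ F$
vanishes together with its gradient. In particular,
$(Sx_1(u)-Sx_2(u),u)\in\Lambda$.

Pass to a compact set $A'$ of such points, of positive measure, on which
the $x_i$ are continuous and these pairs lie on one Lipschitz graph. By
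\eqref{eq:lip}, the map
\[
T(u):=(\pi x_1(u),\pi x_2(u))\in\R^m\times\R^m,\qquad u\in A',
\]
has a Lipschitz inverse. This is impossible if $k>2m$.

If $k=2m$, then the compact set $T(A')$ fills a proportion $p>0$ of some
cube $I\times I$. Let $a_1,\dots,a_N,b_1,\dots,b_N$ be independent and
uniform on $I$. By two applications of Jensen's inequality, all pairs
$(a_i,b_j)$ lie in $T(A')$ with probability at least $p^{N^2}$. Hence
$T(A')$ contains such a grid of $N^2$ distinct pairs. Put
$u_{ij}:=T^{-1}(a_i,b_j)$. As $\pi$ is injective on $K_1$ and on $K_2$,
the point $x_1(u_{ij})$ depends only on $i$ and the point $x_2(u_{ij})$
only on $j$. This gives (ii), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
Let $\mathcal{B}_{n,l}$ be the set of $\Phi\in C^r_b$ such that
$\lambda((F_0+\Phi)^{-1}E_n(\kappa))\ge1/l$ for some
$\kappa\in\mathcal{K}_n$. If $\Phi_i\to\Phi$ and $\kappa_i\to\kappa$,
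then
\[
\limsup_i\,(F_0+\Phi_i)^{-1}E_n(\kappa_i)\subset(F_0+\Phi)^{-1}E_n(\kappa).
\]
By Fatou's lemma and the compactness of $\mathcal{K}_n$, the set
$\mathcal{B}_{n,l}$ is closed.

It also has empty interior. Under (C1), apply Lemma~\ref{lem:random} to
$H=F_0+\Phi$ with a small $\alpha$. Under (C2), take a smooth compactly
supported $\chi$ that equals $1$ on a ball of $\lambda$-measure greater
than $1-1/l$. By Lemma~\ref{lem:poly}, there are good polynomials $P_i$
converging to $F_0+\Phi$ in $C^r$ near $\supp\chi$. The maps
$\Phi+\chi(P_i-F_0-\Phi)$ converge to $\Phi$ and lie outside
$\mathcal{B}_{n,l}$. Baire's theorem now shows that $F=F_0+\Phi$ is good
for a dense $G_\delta$-set of $\Phi$.

Let $F$ be good, let $S$ and $\nu$ be as in the statement, and let $G$
be optimal. Suppose that $y\in Q_G(x_1)\cap Q_G(x_2)$ with $x_1\ne x_2$.
After exchanging these points if necessary, $S(x_1-x_2,e)>0$ for a
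coordinate vector $e$. By \eqref{eq:quad}, we have
$y\in E_n(S,G\cap V_1,G\cap V_2)$ for small closed rational balls
$V_i\ni x_i$ and a large $n$. Such points $y$ therefore form a
$\nu_1$-null set. They belong to $\Sigma$, which is $\nu_0$-null by
Lemma~\ref{lem:cc}. Theorem~\ref{th:crit}(b) completes the proof.
\end{proof}

\section{Sharpness of the thresholds}

An atomless planar law without an optimal map appears in
\cite[Section 5]{KX}. We need examples of dimension $m$ that survive
perturbation.

\begin{Theorem}\label{th:sharp}
Let $1\le k\le m$. There are a bounded random variable $\xi$ with a
density in $\R^k$ and a map $F_0\in C^\infty_b$ such that, for every $F$
in a neighborhood of $F_0$ in $C^2_b$, the map $F$ is injective on the
support of $\xi$ and problem \eqref{eq:map} for $Y=F(\xi)$ has no
solution.

If $k=m$, then the $m\times m$ matrix $\II_w(u)$ of $F_0$ is definite
for every $u$ in the support of $\xi$ and every positive or isotropic
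normal $w$. Hence $m+1$ cannot be replaced by $m$ in {\rm(B1)}.
\end{Theorem}

We describe the construction first. After a linear change of variables,
$S(y,y)=\sum_{i\le m}y_i^2-\sum_{i>m}y_i^2$. Let $D\subset\R^k$ be the
closed ball of a small radius $\rho$ about the origin. We identify three
disjoint translates of $D$ with the sheets $\{\sigma\}\times D$,
$\sigma=-1,0,1$. The variable $\xi$ falls on them with probabilities
$\frac14,\frac12,\frac14$ and is uniform on each. With $\epsilon:=1/32$,
put
\[
F_0(\sigma,u):=(2\sigma+\epsilon|u|^2)e_1+\sum_{i=2}^ku_ie_i
+(u_1-2\sqrt2\,|\sigma|)e_d,
\]
and extend $F_0$ smoothly to $\R^k$ with compact support.

Let $\|F-F_0\|_{C^2_b}\le\rho^3$. All estimates below are uniform in
such $F$. The images of the three sheets are disjoint, and
\begin{equation}\label{eq:incr}
F(\sigma,v)-F(\sigma,u)=h_1e_d+\sum_{i=2}^kh_ie_i+O(\rho|h|),
\qquad h:=v-u.
\end{equation}
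So $F$ is injective on the sheets and the law of $Y=F(\xi)$ is atomless.

For $\sigma=\pm1$, set $\tau_\sigma(u,v):=\sqrt{-S(z,z)}$, where
$z=F(\sigma,v)-F(0,u)$. When $F=F_0$,
\[
\tau_\sigma^2=(2-\sqrt2h_1)^2-|h|^2+4\sigma\epsilon(|u|^2-|v|^2)
-\epsilon^2(|u|^2-|v|^2)^2.
\]
It follows that, in general,
\begin{equation}\label{eq:tau}
\tau_\sigma(u,v)=2+\sqrt2(u_1-v_1)-\tfrac14|u-v|^2
+\sigma\epsilon(|u|^2-|v|^2)+R_\sigma(u,v),
\end{equation}
where the derivatives of $R_\sigma$ of order $i=0,1,2$ are
$O(\rho^{3-i})$ on $D\times D$.

\begin{Lemma}\label{lem:pairs}
Let $\rho$ be small and suppose that $X$ is an optimal map for $Y$.
There is a continuous function $t_0$ on $D$ with the following property.
Almost surely, the conditional law of $\xi$ given $X$ consists of
exactly two atoms, $(0,u)$ and $(\sigma,v)$, where $\sigma=\pm1$ and $u$
minimizes $t_0-\tau_\sigma(\cdot,v)$ over $D$.
\end{Lemma}

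\begin{proof}
Let $G$ be optimal and $a(y):=\sqrt{2\psi_G(y)-S(y,y)}\in[0,\infty]$.
As the law of $Y$ is atomless, Theorem~\ref{th:known} gives
\begin{equation}\label{eq:value}
\E S(Y-X,Y-X)=\E S(Y,Y)-2\E\psi_G(Y)=-\E a(Y)^2.
\end{equation}
Since $\psi_G$ is convex and dominates $\frac12S(y,y)$,
\[
p\,a(y)^2+(1-p)\,a(z)^2\ge-p(1-p)S(y-z,y-z),\qquad0<p<1.
\]
Dividing by $p(1-p)$ and minimizing over $p$, we get
$(a(y)+a(z))^2\ge-S(y-z,y-z)$. With $a_\sigma(u):=a(F(\sigma,u))$, this
shows that $a_0(u)+a_\sigma(v)\ge\tau_\sigma(u,v)$ for $\sigma=\pm1$.

Define, for $\sigma=\pm1$,
\[
t_\sigma(v):=\inf_{u\in D}\bigl(a_0(u)-\tau_\sigma(u,v)\bigr),\qquad
t_0(u):=\max_{\sigma=\pm1,\,v\in D}\bigl(t_\sigma(v)+\tau_\sigma(u,v)\bigr),
\]
and write $t(\sigma,u):=t_\sigma(u)$ on all three sheets. These
functions are finite and
\begin{equation}\label{eq:t}
t_0\le a_0,\qquad -t_{\sigma}\le a_{\sigma},\qquad
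t_0(u)-t_\sigma(v)\ge\tau_\sigma(u,v),\qquad\sigma=\pm1.
\end{equation}
We say that $(0,u)$ and $(\sigma,v)$ are \emph{in contact} if the last
inequality is an equality. In that case $u$ minimizes
$t_0-\tau_\sigma(\cdot,v)$. By \eqref{eq:tau}, each of the three
functions $t_\sigma(u)-\sqrt2u_1$ has Lipschitz constant $O(\rho)$, and
for $\theta:=\inf a_0-1$,
\begin{equation}\label{eq:theta}
t_0=\theta+1+O(\rho),\qquad t_{\pm1}=\theta-1+O(\rho).
\end{equation}

Consider, on pairs of points of the sheets, the continuous function
\[
\Delta(p,q):=S\bigl(F(p)-F(q),F(p)-F(q)\bigr)+(t(p)-t(q))^2.
\]
Within one sheet, $\Delta=(1+O(\rho))|h|^2$ by \eqref{eq:incr}. Between
the sheets $\pm1$, we have $\Delta\ge16+O(\rho)$. Between the sheets $0$
and $\sigma=\pm1$, we have $\Delta=(t_0-t_\sigma)^2-\tau_\sigma^2$. Thus
$\Delta\ge0$, and it vanishes only on the diagonal and on pairs in
contact.

Let $\xi'$ be a conditionally independent copy of $\xi$ given $X$. By
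\eqref{eq:value},
\begin{equation}\label{eq:gap}
0\le\tfrac12\E\Delta(\xi,\xi')
=-\E a(Y)^2+\E t(\xi)^2-\E\bigl[\E(t(\xi)|X)^2\bigr].
\end{equation}
In particular, $\E a(Y)^2\le\Var t(\xi)=1+O(\rho)$. The events
$\{\sigma=0\}$ and $\{\sigma\ne0\}$ each have probability $\frac12$, so
\eqref{eq:t} and \eqref{eq:theta} give $1\pm\theta\le\sqrt2+O(\rho)$.
Consequently $t_0>0>t_{\pm1}$, and then $|t(\xi)|\le a(Y)$ by
\eqref{eq:t}. Returning to \eqref{eq:gap}, we obtain
$\Delta(\xi,\xi')=0$ and $\E(t(\xi)|X)=0$.

By the first identity, any two distinct points in the support of the
conditional law are in contact. The support thus has at most one point
with $\sigma=0$ and at most one with $\sigma\ne0$. By the second
identity, both points are present.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Suppose that an optimal map $X$ exists. As $X$ is a function of $\xi$,
the pairs of atoms in Lemma~\ref{lem:pairs} partition a subset of full
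measure of the three sheets. Let $E$ be the set of $u$ such that $(0,u)$
is paired with a point $(1,v)$ with $|v|\le\rho/2$. Such pairs occur
with positive probability, so $E$ has positive Lebesgue measure.

Take $u\in E$ and its partner $(1,v)$. By \eqref{eq:tau}, the equation
$\nabla_u\tau_{-1}(u,v')=\nabla_u\tau_1(u,v)$ reads
\[
v'=v+\tfrac14u+2\nabla_uR_1(u,v)-2\nabla_uR_{-1}(u,v').
\]
The right-hand side has norm at most $\frac34\rho+O(\rho^2)$. Brouwer's
theorem gives a solution $v'(u)\in D$. The function
$\tau_1(\cdot,v)-\tau_{-1}(\cdot,v'(u))$ has a critical point at $u$,
and its Hessian is $4\epsilon I+O(\rho)\ge2\epsilon I$. Adding it to
$t_0-\tau_1(\cdot,v)$, which is minimal at $u$, we find that
\begin{equation}\label{eq:growth}
t_0(z)-\tau_{-1}(z,v'(u))\ge t_0(u)-\tau_{-1}(u,v'(u))
+\epsilon|z-u|^2,\qquad z\in D.
\end{equation}
For $u,z\in E$, add \eqref{eq:growth} to the inequality with $u$ and $z$
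exchanged. The mixed second derivative of $\tau_{-1}$ has norm at most
$1$, and so
\[
2\epsilon|z-u|\le|v'(z)-v'(u)|.
\]
Thus $E$ is a Lipschitz image of $v'(E)$, and $v'(E)$ is not a null set.
For some $u\in E$, the point $(-1,v'(u))$ therefore belongs to a pair.
By \eqref{eq:growth}, its partner can only be $(0,u)$. But $(0,u)$ is
already paired with a point of sheet $1$, a contradiction.

Finally, let $k=m$. A normal $w$ to $F_0$ satisfies
$w_i=-2\epsilon u_iw_1$ for $2\le i\le m$. If $w_1=0$, then $S(w,w)<0$.
Otherwise, $\II_w=2\epsilon w_1I$ is definite.
\end{proof}

The rank in (B2) cannot be lowered either.

\begin{Example}\label{ex:cone}
Let $\xi$ be uniform on $\{u\in\R^m:1<|u|<2\}$. In the same coordinates,
take $F(u):=\sum_{i\le m}u_ie_i+|u|e_d$ and $Y:=F(\xi)$. A normal $w$
has $w_i=w_du_i/|u|$ for $i\le m$, so $S(w,w)=-\sum_{m<i<d}w_i^2$. There
are no positive normals. An isotropic normal has $w_d\ne0$, and
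$\II_w=-w_d\nabla^2|u|$ has rank $m-1$.

The image of $F$ is monotone. For any plan, and a conditionally
independent copy $Y'$ of $Y$ given $X$, we thus have
\[
\E S(Y,Y)-\E S(X,Y)=\tfrac12\E S(Y-Y',Y-Y')\ge0.
\]
Equality holds for $X=Y$ and for $X=\E(Y\,|\,\xi/|\xi|)$. These are two
different optimal maps.
\end{Example}

\section{Equilibrium with few risk factors}\label{sec:eq}

Let $d=2m$ and $S((u,v),(u',v'))=\ip{u}{v'}+\ip{u'}{v}$. In the
multi-asset Rochet--Vila model of \cite{KSmaps}, we have $Y=(U,V)$,
where $U$ is the demand of the noise traders and $V$ is the vector of
payoffs. An \emph{equilibrium} consists of a square integrable
$Y$-measurable total order $R$ and a Borel pricing rule
$f:\R^m\to\R^m$ such that $f(R)=\E(V|R)$ and $R$ maximizes
$q\mapsto\ip{q-U}{V-f(q)}$. We consider the condition
\begin{equation}\label{eq:range}
V\text{ is bounded}\quad\text{or}\quad\conv\supp\Law(U)=\R^m.
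\end{equation}

\begin{Theorem}
\begin{itemize}
\item[\rm(a)] Assume \eqref{eq:range}. Under the existence hypotheses of
Theorem~\ref{th:curv}, there is an equilibrium with a monotone pricing
rule. Under its uniqueness hypotheses, all equilibria have the same
price $f(R)$.
\item[\rm(b)] Let $\xi$ have a density in $\R^k$, $k\ge m+1$. Let
$F_0\in C^2(\R^k,\R^{2m})$ be such that $F_0(\xi)$ is square integrable
and satisfies \eqref{eq:range}. Then both conclusions of {\rm(a)} hold
for $Y=(F_0+\Phi)(\xi)$, for a dense $G_\delta$-set of $\Phi\in C^2_b$.
\item[\rm(c)] For every $1\le k\le m$, there are $\xi$ and $F_0$
satisfying the remaining assumptions of {\rm(b)} such that no
equilibrium exists for any $\Phi$ near zero in $C^2_b$.
\end{itemize}
\end{Theorem}

\begin{proof}
We use two results of \cite[Section 6]{KSmaps}. If the law of $Y$ is
Monge and \eqref{eq:range} holds, then an equilibrium with a monotone
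pricing rule exists. Conversely, for every equilibrium,
$(\E(U|R),f(R))$ is an optimal map. Square integrability and
\eqref{eq:range} are preserved by bounded perturbations. The three
assertions now follow from Theorems~\ref{th:curv}, \ref{th:gen}, and
\ref{th:sharp}, respectively.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aussedat} A.~Aussedat. Locality of centred tangent cones in the
Wasserstein space. arXiv:2508.10837, 2025.

\bibitem{Castillon} P.~Castillon. Submanifolds, isoperimetric
inequalities and optimal transportation. arXiv:0908.2711, 2009.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal
Structures}. Cambridge University Press, 1998.

\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets
with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.

\bibitem{DK} P.~Dworczak and A.~Kolotilin. The persuasion duality.
\emph{Theor. Econ.}, 19, 2024.

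\bibitem{Ercan} E.~Ercan. Vector balancing in convex order.
arXiv:2609.38228, 2026.

\bibitem{GM} W.~Gangbo and R.~J. McCann. Shape recognition via
Wasserstein distance. \emph{Quart. Appl. Math.}, 58, 2000.

\bibitem{Gigli} N.~Gigli. On the inverse implication of Brenier--McCann
theorems and the structure of $(\mathcal{P}_2(M),W_2)$. \emph{Methods
Appl. Anal.}, 18, 2011.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov.
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function
spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.

\bibitem{KSdual} D.~Kramkov and M.~S\^{i}rbu. Backward martingale
transport and Fitzpatrick functions in pseudo-Euclidean spaces.
\emph{Ann. Appl. Probab.}, 34, 2024. arXiv:2209.04664.

\bibitem{KSsing} D.~Kramkov and M.~S\^{i}rbu. Singularities of
Fitzpatrick and convex functions. arXiv:2212.09954, 2022.

\bibitem{KSmaps} D.~Kramkov and M.~S\^{i}rbu. Backward martingale
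transport maps and equilibrium with insider. arXiv preprint, April 2023.

\bibitem{KX} D.~Kramkov and Y.~Xu. An optimal transport problem with
backward martingale constraints motivated by insider trading.
\emph{Ann. Appl. Probab.}, 32:294--326, 2022.

\bibitem{MS} S.~Malamud and A.~Schrimpf. Persuasion by dimension
reduction. arXiv:2110.08884, 2021.

\bibitem{MP} R.~J. McCann and B.~Pass. Optimal transportation between
unequal dimensions. arXiv:1805.11187, 2018.

\bibitem{NWZ} M.~Nutz, R.~Wang, and Z.~Zhang. Martingale transports and
Monge maps. \emph{Ann. Appl. Probab.}, 34, 2024.

\bibitem{RV} J.-C. Rochet and J.-L. Vila. Insider trading without
normality. \emph{Rev. Econ. Stud.}, 61:131--152, 1994.

\bibitem{SSG} J.~Sotomayor, D.~Siersma, and R.~Garcia. Curvatures of
conflict surfaces in Euclidean 3-space. In \emph{Caustics '98}, Banach
Center Publications, 1999.

\bibitem{Zajicek} L.~Zaj\'{\i}\v{c}ek. On the differentiation of convex
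functions in finite and infinite dimensional spaces. \emph{Czechoslovak
Math. J.}, 29, 1979.

\end{thebibliography}

\end{document}
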